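# SEPARATION OF THE PLAYERS IN FINITE AND TAME GAMES WITH VECTOR PAYOFFS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $P$ and $Q$ be nonempty sets and let $\omega: P\times Q\to\mathbb R^k$ be bounded. At stage $n=1,2,\dots$, player I chooses a move $p_n\in P$ and player II simultaneously chooses a move $q_n\in Q$. The moves are then made public, and the payoff is $\omega_n=\omega(p_n,q_n)$. A strategy prescribes a player's next move as a function of the earlier moves. We call $\Gamma=(P,Q,\omega)$ a *game* if $\langle\lambda,\omega(p,q)\rangle$ has a saddle point for every $\lambda\in\mathbb R^k$. Its *value function* is

$$(1.1)\qquad v(\lambda)=\min_{p}\sup_{q}\langle\lambda,\omega(p,q)\rangle=\max_{q}\inf_{p}\langle\lambda,\omega(p,q)\rangle .$$

Write $\bar\omega_n=(\omega_1+\dots+\omega_n)/n$, and let $\delta$ denote Euclidean distance. A set $S$ is *approachable* by a player if he has a strategy under which $\delta(\bar\omega_n,S)\to0$ whatever the other player does. It is *excludable* by him if he can approach a set at positive distance from it. Two games are *equivalent* if each player has the same approachable sets in both, and hence the same excludable sets.

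The basic case is the *finite game* of Blackwell [3] and Hou [12]. It is given by an $r\times s$ matrix $M$ of distributions in $\mathbb R^k$ having a moment of order greater than one, with means $\bar M(i,j)$. The moves are probability vectors, and

$$(1.2)\qquad \omega(p,q)=\sum_{i,j}p(i)\bar M(i,j)q(j).$$

Hou's Theorems 1, 3 and 5, with their proofs, show that the definition above gives the same sets as the requirement that the average of the random payoffs tend to $S$ almost surely.

More generally, fix an o-minimal structure on the real field [6], [7], and call its definable sets and functions *tame*. The reader may take "tame" to mean "semialgebraic" throughout. A game is tame if $P$, $Q$ and $\omega$ are tame. Finite games are tame, and so are games with bilinear payoffs on compact convex semialgebraic sets.

Hou showed that, of all the data in $M$, only the means affect approachability. We ask how much of the interaction between the players affects it. In his Example 5.1 the payoff involves no interaction: it is a vector chosen by I plus a vector chosen by II. Accordingly, for nonempty compact convex sets $A,B\subset\mathbb R^k$, we define the *separated game* $(A,B)$ by

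$$(1.3)\qquad P=A,\qquad Q=B,\qquad \omega(a,b)=a+b .$$

Our main result is that this special form is in fact general.

*Every finite game, and more generally every tame game, is equivalent to a separated game* (Theorem 5).

Thus all the approachable sets of such a game, convex or not, are determined by one pair of convex sets. They are described by an inclusion between Minkowski sums (Theorem 6).

In Section 2 we reduce the problem to a question about $v$. In Section 3 we answer that question by proving a theorem of real geometry: *every tame Lipschitz function on a Euclidean space is a difference of two convex Lipschitz functions* (Theorem 3). Section 4 contains the results on approachability, and Section 5 contains examples. One of them shows that tameness cannot be omitted.

Blackwell [3] characterized the convex approachable sets. The general characterization is due to Hou [12] and was found again by Spinat [17]. Telgarsky [18] extended it to general sets of moves, and As Soulaimani, Quincampoix and Sorin [1] related it to differential games. Minkowski operations have been used for games already in separated form since the work of Pontryagin [15]. The value of a matrix game is piecewise rational in the entries [16]; a converse for one parameter is proved in [2]. O-minimal methods were applied to stochastic games in [5].

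A continuous function pieced together from finitely many differences of convex functions is again such a difference [19]. This covers piecewise polynomials. It does not directly cover roots, or quotients whose denominators vanish on the boundary of a piece, as those in [16] may. Bolte, Daniilidis and Lewis [4] proved that tame locally Lipschitz functions have the weaker property of semismoothness. We know of no earlier proof of Theorem 3, or of Theorem 5 even for finite games.

**2. Comparison of games.** The two results of this section adapt known arguments. The first uses Blackwell's strategy, in the manner of the extremal shift of Krasovskii and Subbotin [13]. The second is a variant of the representation of Hamiltonians by Evans and Souganidis [8].

THEOREM 1. *Let $\Gamma$ and $\Gamma'$ be games in $\mathbb R^k$ with value functions $v$ and $v'$, and let $K=\sup\|\omega\|+\sup\|\omega'\|$. The following are equivalent.*

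(i) *Every set approachable by* I *in $\Gamma'$ is approachable by* I *in $\Gamma$.*

(ii) $v\le v'$.

(iii) *For each strategy $f'$ of* I *in $\Gamma'$ there is a strategy $f$ of* I *in $\Gamma$ such that every play under $f$ is accompanied by a play under $f'$ with*

$$(2.1)\qquad \|\bar\omega_n-\bar\omega_n'\|\le K/\sqrt n\qquad\text{for all } n.$$

*Consequently $\Gamma$ and $\Gamma'$ are equivalent if and only if $v=v'$.*

PROOF. In $\Gamma'$ player I can keep every payoff in the set $\{x:\langle\lambda,x\rangle\le v'(\lambda)\}$. In $\Gamma$ player II can keep $\langle\lambda,\omega_n\rangle\ge v(\lambda)$. Hence (i) implies (ii). Clearly (iii) implies (i).

Assume (ii). While playing $\Gamma$, player I runs an imaginary play of $\Gamma'$, in which $p_n'$ is given by $f'$ and he chooses $q_n'$ himself. Put $\lambda_n=\sum_{m\le n}(\omega_m-\omega_m')$, with $\lambda_0=0$. He takes $p_{n+1}$ optimal in $\Gamma$ and $q'_{n+1}$ optimal in $\Gamma'$, both for the direction $\lambda_n$. Then

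$$\langle\lambda_n,\omega_{n+1}-\omega_{n+1}'\rangle\le v(\lambda_n)-v'(\lambda_n)\le0 .$$

So $\|\lambda_{n+1}\|^2\le\|\lambda_n\|^2+K^2$, which gives (2.1).

Exchanging the players replaces $v(\lambda)$ by $-v(-\lambda)$. The last assertion follows. □

THEOREM 2. *A function $v$ on $\mathbb R^k$ is the value function of a game if and only if it is Lipschitz and positively homogeneous of degree one. It is the value function of a tame game if and only if it is also tame.*

PROOF. Necessity follows from (1.1). Conversely, let $v$ be positively homogeneous with Lipschitz constant $L$. For $p,q\in\mathbb R^k$ and $t\in[0,1]$, the minimum over $\|x\|\le L$ of

$$t[\langle p,x\rangle-v(p)]+(1-t)[v(q)-\langle q,x\rangle]$$

is $v((1-t)q)-v(tp)-L\|tp-(1-t)q\|\le0$. By the minimax theorem, some $x$ with $\|x\|\le L$ makes both brackets nonpositive. Let $\omega(p,q)$ be the one of least norm, and let $P=Q=\mathbb R^k$. Then

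$$\langle\lambda,\omega(\lambda,q)\rangle\le v(\lambda)\le\langle\lambda,\omega(p,\lambda)\rangle\qquad\text{for all }p,q,\lambda .$$

This is a game with value function $v$, and it is tame if $v$ is. □

**3. Tame Lipschitz functions are differences of convex functions.** A family of sets or functions indexed by a parameter $z$ is *tame* if it is tame jointly in $z$ and the variable. A tame subset of $\mathbb R^d$ is *thin* if it has empty interior. Equivalently, its dimension is less than $d$. A thin set is nowhere dense and has measure zero.

THEOREM 3. *Let $\{F_z\}$ be a tame family of $1$-Lipschitz functions on $\mathbb R^d$. There is a constant $C$ such that, for every $z$, some convex $C$-Lipschitz function $\psi_z$ on $\mathbb R^d$ makes both $\psi_z+F_z$ and $\psi_z-F_z$ convex.*

We prove this together with a statement about bounded maps, which will be applied to $\nabla F_z$. For $x,u\in\mathbb R^d$ and $h>0$ put

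$$\Delta_h\psi(x;u)=\psi(x+hu)+\psi(x-hu)-2\psi(x).$$

For convex $\psi$ define

$$(3.1)\qquad \kappa\psi(x;u)=\inf_{h>0}\frac{\Delta_h\psi(x;u)}{h},\qquad \psi''(x;u)=\liminf_{h\downarrow0}\frac{\Delta_h\psi(x;u)}{h^2}.$$

Both are nonnegative and superadditive in $\psi$. The first is the jump at $0$ of the derivative of $\tau\mapsto\psi(x+\tau u)$. Being an infimum of continuous functions, it is upper semicontinuous in $x$. The second difference $\Delta_h\psi(x;u)$ is the integral of $(h-|\tau|)^+$ against the second derivative measure of $\tau\mapsto\psi(x+\tau u)$. Therefore

$$(3.2)\qquad \Delta_h\psi(x;u)\ge(h-|\tau|)\,\kappa\psi(x+\tau u;u)\qquad\text{for }|\tau|<h.$$

For a real matrix $J$, let $|J|=(J^TJ)^{1/2}$.

THEOREM 4. *Let $\{c_z\}$ be a tame family of maps from $\mathbb R^d$ to $[-1,1]^m$, not necessarily continuous. There are a constant $C$, a tame family of thin sets $Z_z$, and convex $C$-Lipschitz functions $\psi_z$ on $\mathbb R^d$, such that $c_z$ is differentiable off $Z_z$ and*

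$$(3.3)\qquad \psi_z''(x;u)\ge\langle\,|Dc_z(x)|\,u,u\rangle\qquad\text{for all }x\notin Z_z,\ u\in\mathbb R^d .$$

We use three facts about tame sets. The first two are in [6] and [7]. The third is the quasiconvex decomposition theorem of Kurdyka and Parusiński [14].

(T1) Given finitely many tame sets and functions and an order of the coordinates, $\mathbb R^d$ has a finite partition into cells, compatible with the sets, on each of which the functions are $C^2$. Cells are tame $C^2$ submanifolds. A cell of dimension $d-1$ is either the graph of a $C^2$ function of the first $d-1$ coordinates over an open set, or a union of open intervals parallel to the last axis. A tame function of one variable is piecewise continuous and monotone. Tame maps do not raise dimension, and a tame map whose fibers over a set of dimension $e$ are infinite has a domain of dimension greater than $e$.

(T2) From a tame family of nonempty sets one can choose a point of each set by a tame function.

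(T3) A tame subset of $\mathbb R^d$ is a finite union of tame pieces, in each of which any two points $x,y$ are joined by an arc of length at most $C_d\|x-y\|$.

All three hold with parameters: for a tame family of data, the pieces form tame families and their number is bounded.

From now on we suppress $z$. Every tame object below depends tamely on it, and $C$ denotes constants independent of it. A convex function on the whole space is *admissible* if its Lipschitz constant has a bound independent of the parameter. Admissible functions need not be tame, and may depend on the parameter in any way.

Theorems 3 and 4 are proved together by induction on $d$, by means of four lemmas. Both theorems are trivial for $d=0$. We fix $d\ge1$ and assume both in dimension $d-1$, for all tame families and all $m$. When a coordinate $i$ has been singled out we write $x=(x_i,x')$ and $u=(u_i,u')$, with $x',u'\in\mathbb R^{d-1}$.

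The first lemma produces a convex function with a crease along a given hypersurface. The device (3.5) comes from the study of singular sets of convex functions; see Zajíček [20].

LEMMA 1. *Let $\Sigma\subset\mathbb R^d$ be a tame $C^1$ submanifold of dimension $d-1$, with unit normals $\pm\nu(x)$. There is an admissible $\psi$ such that*

$$(3.4)\qquad \kappa\psi(x;u)\ge|\langle\nu(x),u\rangle|\qquad\text{for all }x\in\Sigma,\ u\in\mathbb R^d .$$

PROOF. If $d=1$, then $\Sigma$ is a finite set of bounded size, and we take $\psi(x)=\sum_{y\in\Sigma}|x-y|$.

Let $d\ge2$. For each $i$, let $\Sigma_i$ be the part of $\Sigma$ on which $|\nu_i|=\max_j|\nu_j|$. Decompose $\Sigma_i$ into cells, with $x_i$ as the last coordinate. A cell of dimension $d-1$ has the same tangent spaces as $\Sigma$, and $\nu_i\ne0$ on it. It is therefore a graph $x_i=\theta(x')$ over an open set, and all partial derivatives of $\theta$ lie in $[-1,1]$. Split the open set by (T3), and keep the interiors $W$ of the pieces. On each $W$ the function $\theta$ is $C$-Lipschitz. The resulting graphs are bounded in number and cover $\Sigma$ except for a set of dimension at most $d-2$. Their union is thus dense in $\Sigma$.

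Consider one of these graphs. Extend $\theta$ from $W$ to $\mathbb R^{d-1}$ by the formula $\inf_{y\in W}[\theta(y)+C\|x'-y\|]$. The extension is tame and $C$-Lipschitz. By Theorem 3 in dimension $d-1$, there is an admissible $\chi$ with $\chi\pm\theta$ convex. Hence

$$(3.5)\qquad \varphi(x)=|x_i-\theta(x')|+\chi(x')=\max\{x_i+(\chi-\theta)(x'),\,-x_i+(\chi+\theta)(x')\}$$

is admissible. At a point $x$ of the graph over $W$,

$$\kappa\varphi(x;u)\ge2|u_i-\langle\nabla\theta(x'),u'\rangle|\ge|\langle\nu(x),u\rangle| .$$

Let $\psi$ be the sum of the functions $\varphi$. Then (3.4) holds on a dense subset of $\Sigma$. Its left side is upper semicontinuous and its right side is continuous, so it holds on all of $\Sigma$. □

Averaging over level sets gives the case $m=1$ of Theorem 4.

LEMMA 2. *Let $c:\mathbb R^d\to[-1,1]$ be tame, and $C^1$ on a tame open set $U$. There is an admissible $\psi$ such that*

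$$(3.6)\qquad \psi''(x;u)\ge\frac{\langle\nabla c(x),u\rangle^2}{\|\nabla c(x)\|}\qquad\text{whenever }x\in U,\ \nabla c(x)\ne0 .$$

PROOF. The sets $\Sigma_t=\{x\in U: c(x)=t,\ \nabla c(x)\ne0\}$ form a tame family of $C^1$ hypersurfaces, some possibly empty. Apply Lemma 1 with $t$ as an additional parameter. We obtain convex $C$-Lipschitz functions $\psi_t$ satisfying (3.4) on $\Sigma_t$, and we may suppose $\psi_t(0)=0$. The functions

$$\frac1N\sum_{j=-N}^{N}\psi_{j/N},\qquad N=1,2,\dots,$$

are convex and $3C$-Lipschitz. A subsequence converges locally uniformly to an admissible function $\psi$.

Fix $x\in U$ and $u$. We may assume $\langle\nabla c(x),u\rangle\ne0$. For small $h$, the segment $\{x+\tau u:|\tau|\le h\}$ lies in $U$, and $\langle\nabla c,u\rangle$ does not vanish on it. Each level $t$ taken by $c$ in the interior of the segment is taken at just one point $x+\tau(t)u$, which belongs to $\Sigma_t$. By (3.2) and (3.4),

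$$\Delta_h\psi_t(x;u)\ge(h-|\tau(t)|)\,\frac{|\langle\nabla c,u\rangle|}{\|\nabla c\|}\bigl(x+\tau(t)u\bigr).$$

For all other $t$ we have $\Delta_h\psi_t(x;u)\ge0$. Summing over $t=j/N$ and dividing by $N$ gives Riemann sums on the right. Passing to the limit, and changing the variable from $t$ to $\tau$, we find

$$\Delta_h\psi(x;u)\ge\int_{-h}^{h}(h-|\tau|)\,\frac{\langle\nabla c,u\rangle^2}{\|\nabla c\|}(x+\tau u)\,d\tau .$$

Divide by $h^2$ and let $h\downarrow0$. □

The next lemma will bound the rest of a Jacobian matrix by the Jacobian of a map in fewer variables. Let $c:\mathbb R^d\to[-1,1]^m$ be tame, and let $U$ be a tame open set, with thin complement, on which $c$ is $C^1$. Single out a coordinate $i$. For $x\in U$ put

$$(3.7)\qquad \sigma_x(u')=\min_{\tau\in\mathbb R}\|Dc(x)(\tau,u')\|^2 .$$

This is a nonnegative quadratic form on $\mathbb R^{d-1}$, since it is the squared length of the component of $Dc(x)(0,u')$ orthogonal to $\partial_ic(x)$. The idea of selecting points of each fiber at which a derivative is nearly extremal is borrowed from the Yomdin–Gromov parametrization lemma [9].

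LEMMA 3. *There are an integer $m'$, a tame map $b:\mathbb R^{d-1}\to[-1,1]^{m'}$ and a thin set $Z'\subset\mathbb R^{d-1}$ such that $b$ is differentiable off $Z'$ and*

$$(3.8)\qquad \sigma_x(u')\le2\|Db(x')u'\|^2\qquad\text{for all }u'\text{ and all }x\in U\text{ with }x'\notin Z' .$$

PROOF. For $d=1$ there is nothing to prove, so let $d\ge2$. If $\theta$ is differentiable at $x'$ and $(\theta(x'),x')\in U$, then the chain rule and (3.7) give

$$(3.9)\qquad \|D[c(\theta(\cdot),\cdot)](x')\,u'\|^2\ge\sigma_{(\theta(x'),x')}(u').$$

No bound on the derivative of $\theta$ is needed here.

Let $\mathscr S(x')=\{\sigma_{(\tau,x')}:(\tau,x')\in U\}$. The set of $x'$ for which $\mathscr S(x')$ is empty is thin. We claim that the set of $x'$ for which it is unbounded is also thin.

Suppose that, for some fixed value of the parameter, this set contains an open cube. By (T2) there is a tame family $\{\theta_R\}_{R>0}$ of functions on the cube such that $(\theta_R(x'),x')\in U$ and the form at this point has trace at least $R^2$. Let $g_R(x')=c(\theta_R(x'),x')$. By (3.9),

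$$\sum_{j,l}|\partial_jg_{R,l}|\ge R\qquad\text{almost everywhere in the cube.}$$

On any segment parallel to an axis, however, each component $g_{R,l}$ has values in $[-1,1]$ and has at most $N$ monotone pieces, where $N$ is independent of $R$ and of the segment. By Fubini's theorem the integral of $|\partial_jg_{R,l}|$ over the cube is bounded independently of $R$. This contradiction proves the claim.

Now let $\mathscr S(x')$ be nonempty and bounded. Its linear span has dimension at most $e=d(d-1)/2$. Among the bases of the span drawn from $\mathscr S(x')$, choose one whose determinant has absolute value at least half the supremum. By Cramer's rule, every member of $\mathscr S(x')$ is a combination of this basis with coefficients in $[-2,2]$. All the forms are nonnegative. After adding arbitrary members of $\mathscr S(x')$ if necessary, we therefore have numbers $\theta_1,\dots,\theta_e$ with $(\theta_j,x')\in U$ and

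$$(3.10)\qquad \sigma\le2\sum_{j=1}^e\sigma_{(\theta_j,x')}\qquad\text{for every }\sigma\in\mathscr S(x').$$

By (T2) the $\theta_j$ can be taken to be tame functions of $x'$. Put

$$b(x')=\bigl(c(\theta_1(x'),x'),\dots,c(\theta_e(x'),x')\bigr),$$

and put $b(x')=0$ where $\mathscr S(x')$ is empty or unbounded. Off a thin set, the $\theta_j$ are defined and $C^1$ near $x'$. There (3.9) and (3.10) give (3.8). □

The last lemma is a form of Heinz's inequality [11].

LEMMA 4. *Let $H$, $\Lambda$, $X$ be real $d\times d$ matrices, with $H$ and $\Lambda$ symmetric and nonnegative. If $\|Xw\|\le\alpha\|w\|$ and $\|HXw\|\le\beta\|\Lambda w\|$ for all $w$, then $X^THX\le\alpha\beta\Lambda$.*

PROOF. We have $\|X^THXw\|\le\alpha\beta\|\Lambda w\|$ for all $w$, that is, $(X^THX)^2\le(\alpha\beta\Lambda)^2$. The square root preserves the order of nonnegative symmetric matrices. □

PROOF OF THEOREM 4. Choose $U$ as before Lemma 3. For each component $c_l$, let $\psi_l$ be given by Lemma 2. For each coordinate $i$, let $b_i$ be given by Lemma 3, and let $\chi_i$ be given by Theorem 4 in dimension $d-1$, applied to $b_i$. We regard $\chi_i$ as a function on $\mathbb R^d$ that does not depend on $x_i$. Let $Z$ be the union of the complement of $U$ and the cylinders over the thin exceptional sets in these constructions. Then $Z$ is thin.

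Fix $x\notin Z$ and write $J=Dc(x)$. We may assume $J\ne0$. Choose an entry $\partial_ic_l(x)$ of largest absolute value $\mu$, and single out this coordinate $i$. To $u\in\mathbb R^d$ associate the vector $w=(w_0,u')$, where

$$w_0=\frac{\langle\nabla c_l(x),u\rangle}{\partial_ic_l(x)}=u_i+\sum_{j\ne i}\frac{\partial_jc_l(x)}{\partial_ic_l(x)}\,u_j .$$

The coefficients in the sum lie in $[-1,1]$. Hence $u=Xw$ for an invertible matrix $X$ of norm at most $C$.

Let $u^*=(u_i^*,u')$ attain the minimum in (3.7). Then

$$\mu|u_i-u_i^*|=|\langle\nabla c_l(x),u-u^*\rangle|\le\mu|w_0|+\|Ju^*\| ,$$

and also $\|Ju\|\le\|Ju^*\|+\sqrt m\,\mu|u_i-u_i^*|$. By (3.8), $\|Ju^*\|\le\sqrt2\,\|Db_i(x')u'\|$. Together these inequalities give

$$(3.11)\qquad \|\,|J|Xw\|=\|Ju\|\le C\|\Lambda w\|,\qquad\text{where }\Lambda=\begin{pmatrix}\mu&0\\0&|Db_i(x')|\end{pmatrix}.$$

Lemma 4 now yields

$$\langle|J|u,u\rangle\le C\left[\frac{\langle\nabla c_l(x),u\rangle^2}{\mu}+\langle|Db_i(x')|u',u'\rangle\right].$$

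Since $\|\nabla c_l(x)\|\le\sqrt d\,\mu$, the bracket is at most $\sqrt d\,\psi_l''(x;u)+\chi_i''(x;u)$. The constants in these pointwise estimates depend only on $d$ and $m$. Thus a fixed multiple of $\sum_l\psi_l+\sum_i\chi_i$ satisfies (3.3). □

PROOF OF THEOREM 3. Let $c=\nabla F$ where $F$ is differentiable, and $c=0$ elsewhere. Theorem 4 gives an admissible $\varphi$ and a thin set $Z$ for this map. Partition $\mathbb R^d$ into cells, compatible with $Z$, on each of which $F$ is $C^2$. For each cell $\Sigma$ of dimension $d-1$, let $\varphi_\Sigma$ be given by Lemma 1. Then

$$\psi=\varphi+2\sum_\Sigma\varphi_\Sigma$$

is admissible. We show that $\psi\pm F$ is convex. Fix $u\ne0$.

An open cell does not meet $Z$, and on it $Dc$ is the symmetric matrix $D^2F$. So at each point $x$ of an open cell,

$$(3.12)\qquad \liminf_{h\downarrow0}\frac{\Delta_h(\psi\pm F)(x;u)}{h^2}\ge\langle(|D^2F(x)|\pm D^2F(x))u,u\rangle\ge0 .$$

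Next let $x$ lie in a cell $\Sigma$ of dimension $d-1$, with unit normal $\nu$ at $x$. Take a $C^1$ curve $\gamma$ in $\Sigma$ with $\gamma(0)=x$ and $\gamma'(0)=u-\langle\nu,u\rangle\nu$. Since $F$ is differentiable along $\Sigma$,

$$F(\gamma(h))+F(\gamma(-h))-2F(x)=o(h).$$

Since $F$ is $1$-Lipschitz, $|F(x\pm hu)-F(\gamma(\pm h))|\le h|\langle\nu,u\rangle|+o(h)$. Therefore $|\Delta_hF(x;u)|\le2h|\langle\nu,u\rangle|+o(h)$, and (3.4) gives

$$(3.13)\qquad \liminf_{h\downarrow0}\frac{\Delta_h(\psi\pm F)(x;u)}{h}\ge0 .$$

The lines parallel to $u$ form a space of dimension $d-1$. By (T1), those which meet a cell of dimension at most $d-2$, or meet a cell of dimension $d-1$ in infinitely many points, form a thin subset of that space. On any other line, (3.12) holds except at finitely many points, and (3.13) holds at those points.

By Schwarz's criterion, a continuous function on an open interval is convex if its lower second symmetric derivative is everywhere nonnegative. Hence on such a line $\psi\pm F$ is convex between the exceptional points. By (3.13) its derivative does not jump downward at them. It is therefore convex on the whole line. By continuity it is convex on every line parallel to $u$. Since $u$ was arbitrary, the induction is complete. □

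COROLLARY 1. *A tame function on an open convex subset of $\mathbb R^d$ is a difference of two convex functions if and only if it is locally Lipschitz.*

PROOF. Finite convex functions on an open set are locally Lipschitz. Conversely, the restriction of a tame locally Lipschitz function to a closed ball has a tame Lipschitz extension to $\mathbb R^d$, by the formula used in Lemma 1. So Theorem 3 gives a decomposition near each point. By Hartman's theorem [10], a function that is locally a difference of convex functions on an open convex set is globally such a difference. □

**4. Separation, and a necessary and sufficient condition for approachability.** For sets $X,Y$ we write $X\pm Y=\{x\pm y:x\in X,\ y\in Y\}$. Let $h_X(\lambda)=\max_{x\in X}\langle\lambda,x\rangle$ be the support function of a compact convex set $X$. The separated game $(A,B)$ has the value function

$$(4.1)\qquad \min_{a\in A}\langle\lambda,a\rangle+\max_{b\in B}\langle\lambda,b\rangle=h_B(\lambda)-h_{-A}(\lambda).$$

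THEOREM 5. *Every tame game, and in particular every finite game, is equivalent to a separated game. Each player can imitate in either game any of his strategies in the other, with the error* (2.1).

*If $\Gamma$ and $\Gamma'$ are equivalent to $(A,B)$ and $(A',B')$ respectively, then every set approachable by* I *in $\Gamma'$ is approachable by* I *in $\Gamma$ if and only if*

$$(4.2)\qquad B-A'\subset B'-A .$$

*The two games are equivalent if and only if equality holds in* (4.2).

PROOF. The value function $v$ of a tame game is tame and Lipschitz. By Theorem 3 there is a convex $\psi$ with $\psi+v$ convex. Put

$$\psi_0(\lambda)=\lim_{t\downarrow0}\frac{\psi(t\lambda)-\psi(0)}{t}.$$

Since $v$ is positively homogeneous, $\psi_0$ and $\psi_0+v$ are the directional derivatives at $0$ of $\psi$ and $\psi+v$. They are finite, convex and positively homogeneous. Hence $\psi_0=h_{-A}$ and $\psi_0+v=h_B$ for some nonempty compact convex sets $A$ and $B$. Then $v$ is the function (4.1), and Theorem 1 gives the first two assertions.

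Finally, $v\le v'$ means that $h_B+h_{-A'}\le h_{B'}+h_{-A}$, which is (4.2). Theorem 1 gives the rest. □

We do not assert that $A$ and $B$ are tame, since Lemma 2 involves a passage to the limit. For finite games, a single pair of convex sets serves for all matrices of a given size. Let $\operatorname{val}G$ denote the value of a real matrix $G$, with the row player minimizing.

COROLLARY 2. *For each $r$ and $s$ there are compact convex sets $A_{rs}$, $B_{rs}$ of real $r\times s$ matrices such that*

$$(4.3)\qquad \operatorname{val}G=\min_{a\in A_{rs}}\sum_{i,j}a_{ij}G_{ij}+\max_{b\in B_{rs}}\sum_{i,j}b_{ij}G_{ij}$$

*for every real $r\times s$ matrix $G$. Every finite game $M$ of size $r\times s$, whatever the dimension $k$, is equivalent to the separated game formed by the images of $A_{rs}$ and $B_{rs}$ under the map $a\mapsto\sum a_{ij}\bar M(i,j)$.*

PROOF. The finite game whose mean payoffs are the $rs$ unit vectors of $\mathbb R^{r\times s}$ has the value function $\operatorname{val}$. Theorems 5 and 1 give (4.3). For the second assertion, put $G_{ij}=\langle\lambda,\bar M(i,j)\rangle$ in (4.3) and use Theorem 1. □

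THEOREM 6. *Let $\Gamma$ be a tame game, and let $(A,B)$ be an equivalent separated game. A closed set $S$ is approachable by* I *in $\Gamma$ if and only if it contains a nonempty compact set $X$ such that*

$$(4.4)\qquad X+tB\subset(1+t)X-tA\qquad\text{for all }t>0 .$$

*A closed convex set $S$ is approachable by* I *if and only if $B\subset S-A$.*

It is enough to consider the game $(A,B)$. The proof of necessity follows the idea of Hou [12] and Spinat [17].

PROOF OF NECESSITY. Fix a strategy of I that approaches $S$. Each finite sequence of moves of II, which we call a history, then determines an average payoff. For every $\varepsilon>0$, every history has an extension all of whose extensions have averages within $\varepsilon$ of $S$. Otherwise II could produce a play on which the distance exceeds $\varepsilon$ infinitely often.

Hence there are histories $H_1,H_2,\dots$, each extending the one before, such that $H_j$ has length at least $j$ and all its extensions have averages within $1/j$ of $S$. Let $X_j$ be the closure of the set of these averages. The sets $X_j$ are compact and decreasing, so $X=\bigcap_jX_j$ is a nonempty compact subset of $S$.

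Let $x\in X$, $b\in B$ and $t>0$. Choose an extension of $H_j$ whose average is within $1/j$ of $x$, and let $n_j$ be its length. Continue it with $\lceil tn_j\rceil$ copies of $b$. The mean of I's moves during the continuation is a point $a_j\in A$. Along a subsequence, $a_j\to a\in A$. The new averages lie in $X_j$ and tend along this subsequence to $(x+t(a+b))/(1+t)$. This point therefore belongs to $X$, which proves (4.4).

Also, if II always plays $b$, every average lies in the compact set $A+b$. So $A+b$ meets $S$, that is, $b\in S-A$. □

PROOF OF SUFFICIENCY. Assume (4.4). Player I begins with any $a_1\in A$ and any $x_1\in X$. After seeing $b_n$ he uses (4.4), with $t=1/n$, to choose $a_{n+1}\in A$ and $x_{n+1}\in X$ such that

$$(n+1)x_{n+1}=nx_n+a_{n+1}+b_n .$$

Then $n(\bar\omega_n-x_n)=a_1+b_n-x_1$ is bounded, so $X$ is approached.

If $S$ is convex and $B\subset S-A$, he chooses $a_{n+1}$ with $a_{n+1}+b_n\in S$. The mean of the first $n$ of these points lies in $S$ and differs from $\bar\omega_n$ by $(a_{n+1}-a_1)/n$. □

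Exchanging $A$ and $B$ gives the conditions for player II.

**5. Examples.**

5.1. The two matrices in Section 5 of Hou [12] are

$$\begin{Vmatrix}(1,1)&(0,1)\\(1,0)&(0,0)\end{Vmatrix}\qquad\text{and}\qquad\begin{Vmatrix}(1,1)&(0,0)\\(1,0)&(0,0)\end{Vmatrix}.$$

The first is already separated, with $A=\{0\}\times[0,1]$ and $B=[0,1]\times\{0\}$. In the second, player II can cancel the effect of I's move altogether. Nevertheless

$$v(\lambda)=\max\{0,\min(\lambda_1,\lambda_1+\lambda_2)\}=\min(\lambda_1,\lambda_1+\lambda_2)+\max(0,-\lambda_1,-\lambda_1-\lambda_2).$$

So this game is equivalent to $(A,B)$, where $A=\{1\}\times[0,1]$ and $B$ is the triangle with vertices $(0,0)$, $(-1,0)$ and $(-1,-1)$.

5.2. Polytopes do not suffice, even for $2\times2$ games. Let

$$\bar M=\begin{Vmatrix}(1,0)&(0,0)\\(0,0)&(0,1)\end{Vmatrix}.$$

Then $v(\lambda)=\lambda_1\lambda_2/(\lambda_1+\lambda_2)$ if $\lambda_1\lambda_2>0$, and $v(\lambda)=0$ otherwise. This function is not piecewise linear, so $A$ and $B$ cannot both be polytopes. Evaluating (4.1) in each quadrant shows that we may take

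$$A=\{x\in[0,1]^2:\sqrt{x_1}+\sqrt{x_2}\ge1\},\qquad B=A-\{(1,1)\}.$$

5.3. Tameness cannot be omitted from Theorem 3 or Theorem 5. Let $v(\lambda)$ be the distance from $\lambda\in\mathbb R^2$ to the union of the lines $\lambda_2=\lambda_1/j$, $j=1,2,\dots$. By Theorem 2, $v$ is the value function of a game. The derivative of $t\mapsto v(1,t)$ jumps by at least $\sqrt2$ at each point $1/j$. For a difference of convex functions, the jumps in a bounded interval are absolutely summable. Hence $v$ is not of the form (4.1), and the game is equivalent to no separated game.

5.4. Suppose that the entries of a real $r\times s$ game are integrable random variables, and that information about them is released in public, one step at a time. The conditional mean matrices $G_0,G_1,\dots$ form a martingale with respect to the information $\mathscr F_0,\mathscr F_1,\dots$. Each release may favor either player, since $\operatorname{val}$ is in general neither convex nor concave. Nevertheless

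$$(5.1)\qquad \sum_{n\ge0}E\bigl|E(\operatorname{val}G_{n+1}\mid\mathscr F_n)-\operatorname{val}G_n\bigr|\le C_{rs}\sup_nE\|G_n-G_0\| ,$$

where $C_{rs}$ depends only on $r$ and $s$, however finely the information is divided. To see this, take $\psi$ from Theorem 3 with $F=\operatorname{val}$. Jensen's inequality for $\psi\pm\operatorname{val}$ bounds the $n$th term by $E\psi(G_{n+1})-E\psi(G_n)$. These bounds telescope, and $\psi$ is Lipschitz.
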